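# ROBUST GLOBAL SAMPLED-DATA STABILIZABILITY OF MECHANICAL SYSTEMS WITH GENERIC POTENTIAL ACTUATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies smooth mechanical systems with proper energy, whose actuator forces derive from potentials, under zero-order hold with an unknown sampling schedule. The system has at least three degrees of freedom and at least five actuators, or two degrees of freedom and at least six actuators. The growth of the inertia and of the potential energy is not restricted. Two results are proved for almost every choice of the actuator potentials and for arbitrarily small inputs. First, a system with a single equilibrium is globally stabilizable for exactly those sampling periods for which it is locally stabilizable, even under uncertain friction. Second, if there is no friction and the equilibria form a compact set, every equilibrium with controllable linearization is globally stabilizable with positive sampling rate. Examples show that both results fail for special actuators and for one degree of freedom.

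# 1. Introduction

Consider the mechanical system with $n$ degrees of freedom and $m$ actuators

$$\dot q=M(q)^{-1}p,\qquad \dot p=-\nabla_qH(x)'-R(d(t),x)\dot q+\nabla Y(q)'u(t) \tag{1.1}$$

where $x=(q,p)$ and $H(x)=\frac12p'M(q)^{-1}p+V(q)$ is the energy. The matrix $R\ge0$ represents uncertain friction, which may be absent. The component $Y_j(q)$ is the potential of the $j$-th actuator, for instance the stroke of a cylinder that exerts the force $u_j$. A feedback law is applied under zero-order hold:

$$u(t)=k(x(\tau_i)),\quad t\in[\tau_i,\tau_{i+1}),\qquad \tau_0=0,\quad 0<\tau_{i+1}-\tau_i\le h,\quad \tau_i\to\infty . \tag{1.2}$$

The question is whether one function $k$ and one constant $h>0$ can give global asymptotic stability for all schedules (1.2).

Karafyllis and Kravaris [7] studied this question for general nonlinear systems. They showed that it suffices to have a local stabilizer and a chain of sets covering the state space, each of which can be steered into its predecessors by a constant input. It remains to find out which systems possess such a chain. The related literature falls into the following groups:

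* results for general systems, which give semiglobal practical stability as the sampling period tends to zero [2,13];
* global results with positive sampling rate, under linear growth conditions [6], homogeneity of degree zero [4], or feedforward structure [8] (see also the list of known classes in [8]);
* energy-based digital designs for mechanical and Hamiltonian systems [9,17];
* the theory of negative imaginary systems under zero-order hold [16]. It uses the same energy balance as the present work, but it treats a fixed discrete-time model, and it excludes by hypothesis the nontrivial closed-loop motions that look constant at the sampling instants.

Such motions are the main difficulty for (1.1). With hardening springs, or with rotating links, the system moves arbitrarily fast at high energy. It may then complete a whole periodic orbit between two samples, and a constant input does no net work along such an orbit. This nonlinear form of pathological sampling defeats every feedback law for the Duffing oscillator (Example 4.1). It suggests that fast undamped dynamics rule out a positive sampling rate.

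The present work shows that this obstruction is exceptional when the energy is proper and either $n\ge3$, $m\ge5$ or $n=2$, $m\ge6$. For almost every $Y$, arbitrarily small inputs drive the system into any neighborhood of its set of equilibria, *whatever the value of $h$*. If the equilibrium is unique, the same sampling periods are therefore allowable globally and locally (Theorem 3.1). If there is no friction and the set of equilibria is compact, every equilibrium with controllable linearization, stable or not, is globally stabilizable with positive sampling rate (Theorem 3.2). The number of actuators does not grow with $n$.

The argument rests on three considerations.

1) If the chain of sets of [7] cannot be built, there is a closed set in which an unfavorable schedule can keep the state (Lemma 2.5).

2) The minimum $E(u)$ of $H-u'Y$ over this set is concave in $u$. The motion that attains it returns infinitely often to the level $Y=-\nabla E(u)'$ (Lemma 2.7).

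3) Generically, such a motion is constant or periodic. Periodic orbits cannot be perturbed away, but their points depend on only two parameters. The symmetry of the Hessian of $E$ imposes at least three equations on them, so only equilibria remain (Lemmas 3.5 and 3.6).

Several tools are borrowed. The construction of a feedback from a chain of sets is that of [7]. The use of a concave value function to constrain minimizers is in the spirit of Mañé [11]. Perturbing a potential near a simple arc of an orbit is a standard technique; see [1,3,14] for recent results on generic orbits and their intersections. Recurrence is used for controllability as in [10].

**Notations** The following conventions are used.

* A prime denotes transposition. Gradients are row vectors, and $\nabla Y$ is the $m\times n$ Jacobian. Subscripts, as in $F_z$, denote partial Jacobians. Smooth means $C^\infty$.
* The configuration space is $Q=\mathbb R^{n_1}\times\mathbb T^{n_2}$, with $n_1,n_2\ge0$ and $n_1+n_2=n$. The state space is $X=Q\times\mathbb R^n$, and $|x-x^*|$ is the flat distance on $X$. Equations involving angles are read on the covering space, where each stands for countably many equations.
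* $C^\infty(Q)$ carries the topology of uniform convergence of all derivatives on compact sets.
* $KL$ is the usual class of comparison functions.
* All exceptional sets to which Fubini's theorem is applied below are projections of Borel subsets of Polish spaces. They are therefore measurable for the completed measures.

# 2. Main Assumptions and Notions for Sampled-Data Mechanical Systems

System (1.1) is studied under the following hypotheses.

**(H1)** $M$ and $V$ are smooth, $M(q)$ is symmetric positive definite, and $V\ge0$ has compact sublevel sets. The disturbance $d$ is measurable with values in a compact set $D$. The matrix $R(d,x)$ is symmetric positive semidefinite, continuous, and locally Lipschitz in $x$ uniformly in $d$.

**(H2)** A smooth nominal actuator map $Y^0:Q\to\mathbb R^m$ is given, with $|Y^0|\le C(1+V)$ for some $C\ge0$.

**(H3)** Either $n\ge3$ and $m\ge5$, or $n=2$ and $m\ge6$.

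By (H1), $H$ has compact sublevel sets. The set of equilibria for $u=0$ is $Z=\{(q,0):\nabla V(q)=0\}$.

**Definition 2.1:** *Fix any $\rho\in(0,1]$ and any functions $\varphi_1,\varphi_2,\ldots$ with dense span in $C^\infty(Q)$, scaled so that $\varphi_j$ and its derivatives up to order $j$ are bounded by $2^{-j}$. A statement holds for **almost every** $Y$ if it holds with probability one for*

$$Y=Y^0+\rho\sum_{j\ge1}c_j\varphi_j \tag{2.1}$$

*where the $c_j$ are independent and uniformly distributed in the unit ball of $\mathbb R^m$.*

This is a form of prevalence [5]. Since $\rho$ is arbitrary, the results apply to actuator maps that are arbitrarily close to $Y^0$, uniformly on $Q$ and with any finite number of derivatives.

From now on $Y$ has the form (2.1). The control set is

$$U=\{u\in\mathbb R^m:|u|<\varepsilon\},\qquad 0<\varepsilon\le\varepsilon_0:=1/(2C+2).$$

Put $H^u=H-u'Y$ and $V^u=V-u'Y$. For constant $u$ with $|u|<\varepsilon_0$ we have

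$$\tfrac12(H-1)\le H^u\le\tfrac12(3H+1),\qquad \frac{d}{dt}H^u(x(t))=-\dot q'R\dot q\le0 . \tag{2.2}$$

Hence all solutions of (1.1), (1.2) exist for $t\ge0$. We write $\phi^u_t$ for the flow of the *frictionless* system with constant input $u$. It is the Hamiltonian flow of $H^u$.

**Definition 2.2:** *An equilibrium $x^*\in Z$ is **robustly globally stabilizable with sampling period $h$** if there are $\sigma\in KL$ and $k:X\to U$, continuous at $x^*$ with $k(x^*)=0$, such that*

$$|x(t)-x^*|\le\sigma(|x(0)-x^*|,t),\qquad t\ge0, \tag{2.3}$$

*for all initial states, disturbances and schedules (1.2). It is **robustly locally stabilizable with sampling period $h$** if (2.3) is required only for $x(0)$ in an open ball centered at $x^*$.*

For $X=\mathbb R^{2n}$, the global property implies stabilizability by bounded sampled-data control with positive sampling rate in the sense of [7, Definition 2.1].

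**Definition 2.3:** *A map $k:X\setminus\Theta\to U$ **drives the system into $\Theta$ with sampling period $h$** if for every compact $K\subset X$ there are $T\ge0$ and a compact $\tilde K\subset X$ with the following property. Every solution of (1.1), (1.2) that starts in $K$ has a first sample in $\Theta$ no later than time $T$, and stays in $\tilde K$ until then.*

For compact sets $K\subset X$ and $I\subset[0,\infty)$, let $\mathcal A_u(K,I)$ be the closure of the set of all states $x(t)$, $t\in I$, of solutions with $x(0)\in K$, constant input $u$ and arbitrary disturbance. It is compact by (2.2).

**Definition 2.4:** *A nonempty closed set $S\subseteq X$ is an **$h$-trap** if $\mathcal A_u(\{x\},[T,T+h])$ meets $S$ for all $x\in S$, $u\in U$ and $T\ge0$.*

The next lemma shows that traps are the only obstacle to the method of [7].

**Lemma 2.5:** *Let $\Theta\subseteq X$ be open. There are closed sets $S_h\subseteq X\setminus\Theta$, $h>0$, with $S_{\bar h}\subseteq S_h$ for $\bar h\le h$, such that:*

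*i) if $S_h\neq\emptyset$, then $S_h$ is an $h$-trap;*

*ii) if $S_h=\emptyset$, then some feedback, taking finitely many values on each bounded set, drives the system into $\Theta$ with sampling period $h$.*

**Proof:** Define $W_0=\Theta$ and

$$W_{j+1}=W_j\cup\{x:\ \mathcal A_u(\{x\},[T,T+h])\subseteq W_j\text{ for some }u\in U,\ T\ge0\}.$$

If $W_j$ is open, Gronwall's inequality shows that the inclusion persists when $\{x\}$ is replaced by a small closed ball around $x$. So all $W_j$ are open. Put $S_h=X\setminus\bigcup_jW_j$. By induction, each $W_j$ grows as $h$ decreases. A compact set that misses $S_h$ lies in some $W_j$, which gives (i).

For (ii), call $\Omega_1=\Theta,\Omega_2,\ldots$ a *chain* if for each $i\ge2$ there are a closed ball $B_i$, an input $v_i\in U$ and a time $T_i\ge0$ such that:

* $\Omega_i$ is the set of states visited during $[0,T_i]$ by solutions that start in $B_i$ with input $v_i$;
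* $\mathcal A_{v_i}(B_i,[T_i,T_i+h])\subseteq\Omega_1\cup\dots\cup\Omega_{i-1}$.

Every compact subset of $W_j$ is covered by a finite chain. This is clear for $j=0$. A compact subset of $W_{j+1}$ is covered by finitely many closed balls $B$, for each of which either $B$ or some $\mathcal A_v(B,[T,T+h])$ lies in $W_j$. Cover these compact subsets of $W_j$ by a finite chain, and append one set for each ball of the second kind.

If $S_h=\emptyset$, we concatenate finite chains and obtain a chain in which each compact subset of $X$ is covered by an initial segment. Define the *index* of $x$ as the least $i$ with $x\in\Omega_i$, and put $k(x)=v_i$ when $i\ge2$.

Suppose that a sample has index $i\ge2$. It is reached from $B_i$ at some time $s\le T_i$, and the closed loop continues that solution as long as the samples have index $i$. Samples taken during the next $T_i-s$ time units lie in $\Omega_i$. The first sample after that comes within $h$ further time units and has smaller index. Thus the index never increases, and it drops within time $T_i+h$. Meanwhile the state stays in $\mathcal A_{v_i}(B_i,[0,T_i+h])$. The index is bounded on compact sets, so (ii) follows. ◁

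**Lemma 2.6:** *Suppose that $x^*$ is robustly locally stabilizable with sampling period $h$ on the open ball $\Theta$, and that some feedback drives the system into $\Theta$ with sampling period $h$. Then $x^*$ is robustly globally stabilizable with sampling period $h$.*

**Proof:** Let $\tilde k$ be the local stabilizer and $r$ the radius of $\Theta$. Let $\Theta^+\supseteq\Theta$ be the set of all samples of solutions that start in $\Theta$ and are controlled by $\tilde k$. A solution that starts in $\Theta^+$ under $\tilde k$ is the tail of such a solution. Its samples therefore stay in $\Theta^+$, and it satisfies $|x(t)-x^*|\le\sigma(r,t)$.

Use $\tilde k$ on $\Theta^+$ and the driving feedback elsewhere. The closed loop is Lyapunov stable, Lagrange stable and attractive, uniformly over disturbances, schedules and compact sets of initial states. These three properties yield (2.3), as in the proof of [7, Theorem 3.1]. ◁

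The last lemma of this section uses the mechanical structure.

**Lemma 2.7:** *Let $S$ be an $h$-trap. The function $E(u)=\min_{x\in S}H^u(x)$ is concave on $U$. Suppose that $E$ is differentiable at $u$ and that $x\in S$ attains the minimum. Then the frictionless solution $(q(t),p(t))=\phi^u_t(x)$ satisfies*

$$Y(q(t))=-\nabla E(u)' \tag{2.4}$$

*for $t=0$ and for arbitrarily large $t$.*

**Proof:** The minimum exists by (2.2), and $E$ is an infimum of affine functions. If $\bar x=(\bar q,\bar p)$ is any minimizer for $u$, the affine function $v\mapsto H^v(\bar x)$ lies above $E$ and touches it at $u$. Hence $Y(\bar q)=-\nabla E(u)'$.

Let $T\ge0$. There are solutions $x_i$ from $x$ with input $u$, and times $t_i\to t\in[T,T+h]$, such that $x_i(t_i)\to\bar x\in S$. Since $H^u(\bar x)\ge H^u(x)$, (2.2) shows that $\bar x$ is a minimizer and that the energy dissipated by $x_i$ on $[0,t_i]$ tends to zero. All these solutions lie in one compact set, and $|R\dot q|^2\le|R|\,\dot q'R\dot q$. So the friction forces tend to zero in $L^2$, and Gronwall's inequality gives $\bar x=\phi^u_t(x)$. Thus (2.4) holds at time $t\ge T$. ◁

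# 3. Main Results

Theorem 3.1 concerns arbitrary sampling periods and allows friction. Theorem 3.2 concerns frictionless systems that may have many equilibria. The feedback laws are in general discontinuous.

**Theorem 3.1:** *Consider system (1.1) under (H1-3). For almost every $Y$, the following hold for all $\varepsilon\in(0,\varepsilon_0]$ and all $h>0$.*

*(a) For every open set $\Theta\supseteq Z$, some feedback, taking finitely many values on each bounded set, drives the system into $\Theta$ with sampling period $h$.*

*(b) If $Z=\{x^*\}$, then $x^*$ is robustly globally stabilizable with sampling period $h$ if and only if it is robustly locally stabilizable with sampling period $h$.*

**Theorem 3.2:** *Consider system (1.1) under (H1-3), and suppose that $R\equiv0$ and that $Z$ is compact. For almost every $Y$ and all $\varepsilon\in(0,\varepsilon_0]$, every $x^*\in Z$ with controllable linearization is robustly globally stabilizable with some sampling period $h>0$.*

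**Remark 3.3:** (a) By the Hautus test, the frictionless linearization at $(q^*,0)$ is controllable if and only if $\nabla Y(q^*)$ is injective on each eigenspace of $M(q^*)^{-1}\nabla^2V(q^*)$. The random matrix $\nabla Y(q^*)$ has a density. So for a given $q^*$ this holds for almost every $Y$, provided that no eigenvalue has multiplicity greater than $m$.

(b) The theorems are existence results and give no bound on the settling time. The restriction $n\ge2$ is necessary (Example 4.2). The numbers of actuators in (H3) come from a dimension count, and it is left open whether fewer suffice.

The proofs require equations for periodic orbits. Let $x(t)=\phi_t^u(x)$ be periodic and not constant. The zeros of $p(t)$ are isolated, because $\dot p=-(\nabla V^u)'\ne0$ at each of them. We associate with $x$ a vector $z$ and a *closing equation* $F(z,u)=0\in\mathbb R^l$ as follows.

* **Type I:** $p(t)$ never vanishes. Take $z=(x,T)$, where $T$ is the least period, and choose $\nu$ with $\dot q_\nu(0)\neq0$. Let $F$ be $\phi^u_T(x)-x$ with the component $p_\nu$ deleted. Here $l=2n-1$ and $\dim z=l+2$.
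* **Type II:** $p(t)$ vanishes somewhere, but $p(0)\ne0$. Take $z=(x,t_-,t_+)$, where $t_-<0<t_+$ are the nearest zeros. Let $F$ consist of the momentum parts of $\phi^u_{t_-}(x)$ and $\phi^u_{t_+}(x)$. Here $l=2n$ and $\dim z=l+2$.
* **Type III:** $p(0)=0$. Take $z=(q,t_+)$, where $t_+>0$ is the next zero. Let $F$ be the momentum part of $\phi^u_{t_+}(q,0)$. Here $l=n$ and $\dim z=l+1$.

For a variation $\zeta$ of $z$, we denote by $\xi$ and $\eta$ the corresponding variations of $x$ and $q$. In Type III, $\xi=(\eta,0)$.

**Definition 3.4:** *An input value $u$ is **regular** if the frictionless system with this input has the following properties.*

**(G1)** *The linearization at every equilibrium is controllable.*

**(G2)** *Every solution along which $Y(q(t))$ takes the same value at arbitrarily large times is constant or periodic.*

**(G3)** *At no point of a nonconstant periodic solution is there a linear map $a\mapsto\zeta(a)$ such that, for all $a,b\in\mathbb R^m$,*

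$$F_z\zeta(a)+F_ua=0,\qquad \nabla H^u(x)\xi(a)=0, \tag{3.1}$$

$$b'\nabla Y(q)\eta(a)=a'\nabla Y(q)\eta(b). \tag{3.2}$$

Both theorems follow from the next two lemmas.

**Lemma 3.5:** *Suppose that almost every $u\in U$ is regular. Then every $h$-trap meets $Z$ and contains, for almost every $u\in U$, an equilibrium of $\phi^u$.*

**Lemma 3.6:** *Under (H1-3), for almost every $Y$, almost every $u$ with $|u|<\varepsilon_0$ is regular.*

**Proof of Theorem 3.1:** Let $Y$ be as in Lemma 3.6. By Lemma 3.5, no $h$-trap is disjoint from an open set $\Theta\supseteq Z$. Lemma 2.5 gives (a). The "if" part of (b) follows from (a) and Lemma 2.6, and the "only if" part is immediate. ◁

**Proof of Theorem 3.2:** Let $Y$ be as in Lemma 3.6. Call a set *invariant* if $\phi^u_t$ maps it into itself for all $t\ge0$ and $u\in U$.

**FACT:** The only nonempty closed invariant set is $X$.

A nonempty closed invariant set $S$ is a trap. By Lemma 3.5 and (G1), it contains an equilibrium with controllable linearization for some $u\in U$. Piecewise constant inputs close to $u$ steer this equilibrium to all points of a neighborhood. Hence *every nonempty closed invariant set has an interior point*.

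Let $B$ be the closure of the interior of $S$. It is nonempty, and it is invariant because each $\phi_t^u$ is a homeomorphism. The flow $\phi^u$ preserves volume and the compact sublevel sets of $H^u$, so its recurrent points are dense. If $x$ is a recurrent interior point of $S$ and $t>0$, then $\phi^u_{-t}(x)$ is a limit of points of the forward orbit of $x$, and so it lies in $B$. It follows that $\phi^u_t(B)=B$ for all real $t$.

The boundary of $B$ is therefore closed and invariant, and it has no interior point. So it is empty. Since $X$ is connected, $B=X$, which proves the Fact.

Now let $x^*\in Z$ have controllable linearization. Emulation of a linear stabilizer gives robust local stabilizability on a ball $\Theta$ for all $h\le h_0$, with some $h_0>0$ (apply [7, Lemma 3.4] with a quadratic Lyapunov function). By Lemmas 2.5 and 2.6, it suffices to show that some $S_h$ is empty.

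Suppose that none is. By Lemma 3.5, the sets $S_h\cap Z$ are nonempty, compact and nested. So $S=\bigcap_{h>0}S_h$ is nonempty. Given $x\in S$, $u\in U$ and $t\ge0$, there are times $t_h\in[t,t+h]$ with $\phi^u_{t_h}(x)\in S_h$. Letting $h\to0$ gives $\phi^u_t(x)\in S$. By the Fact, $S=X$, which contradicts $S\cap\Theta=\emptyset$. ◁

The proofs of Lemmas 3.5 and 3.6 use three technical results, which are proved in the Appendix. The first allows an equation to be differentiated with respect to a parameter even when its solutions depend on the parameter discontinuously.

**Lemma 3.7:** *Let $\Psi(z,w)$ be a smooth vector-valued map on an open subset of $\mathbb R^N\times\mathbb R^r$. Let $\Gamma\subseteq\mathbb R^m$ be a Borel set, and let $w:\Gamma\to\mathbb R^r$ be differentiable relative to $\Gamma$, with Borel derivative $\nabla w$. Then for almost every $u\in\Gamma$, at every $z$ with $\Psi(z,w(u))=0$, the image of $\Psi_w\nabla w(u)$ is contained in the image of $\Psi_z$.*

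**Lemma 3.8:** *Let $G(y,Y)\in\mathbb R^r$ be defined on an open subset of $\mathbb R^N\times C^\infty(Q)^m$, and be continuous with jointly continuous directional derivatives. Let $\mathcal N\subset\mathbb R^r$ be a finite union of submanifolds of codimension greater than $N$. Then for almost every $Y$ there is no $y$ at which $G(y,Y)\in\mathcal N$ and the derivative of $G$ with respect to $(y,Y)$ is onto.*

**Lemma 3.9:** *Let $x(t)=\phi^u_t(x)$ be injective on $[\alpha,\beta)$, with $p(t)\ne0$ on $(\alpha,\beta)$. Let $t_0\neq t_1$ belong to $[\alpha,\beta]$. There is an open set $O\subset Q$ such that:*

*i) within $[\alpha,\beta]$, $q(t)$ visits $O$ only at times strictly between $t_0$ and $t_1$;*

*ii) if smooth functions with compact support in $O$ are added to the potential and $x(t_0)$ is kept fixed, the resulting first variations of $x(t_1)$ fill $\ker\nabla H^u(x(t_1))$.*

**Proof of Lemma 3.5:** Let $S$ be an $h$-trap and let $E$ be as in Lemma 2.7. By Alexandrov's theorem [15, Theorem 13.51], there is a Borel set $\Gamma\subseteq U$ of full measure on which $\nabla E$ exists and is differentiable relative to $\Gamma$, with symmetric derivative $\nabla^2E$. For each of the countably many closing equations, apply Lemma 3.7 to

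$$\Psi(z;u,e,y)=\big(F(z,u),\ H^u(x)-e,\ Y(q)-y\big),\qquad w(u)=\big(u,\ E(u),\ -\nabla E(u)'\big).$$

Let $u\in\Gamma$ be regular and outside the resulting null sets, and let $x$ minimize $H^u$ over $S$. By Lemma 2.7 and (G2), the solution $\phi^u_t(x)$ is constant or periodic.

Suppose that it is not constant. Then the associated vector $z$ satisfies $\Psi(z,w(u))=0$. Lemma 3.7 provides a linear map $\zeta(a)$ with $\Psi_z\zeta(a)+\Psi_w\nabla w(u)a=0$, that is,

$$F_z\zeta(a)+F_ua=0,\qquad \nabla H^u(x)\xi(a)=a'Y(q)+\nabla E(u)a,\qquad \nabla Y(q)\eta(a)=-\nabla^2E(u)a .$$

The right side of the second equation vanishes by (2.4). The third equation implies (3.2), because $\nabla^2E(u)$ is symmetric. This contradicts (G3), so $x$ is an equilibrium of $\phi^u$.

Finally, let $u\to0$ through such values. The minimizers are bounded by (2.2), and each of their limit points lies in $S\cap Z$. ◁

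**Proof of Lemma 3.6:** By Fubini's theorem, it suffices to fix $u\ne0$ and to show that $u$ is regular for almost every $Y$. Choose an orthonormal basis $e_1,\dots,e_m$ of $\mathbb R^m$ with $u=|u|e_1$, and write $Y$ in this basis. A variation of $Y_1$ is then an arbitrary variation of the potential $V^u$. Variations of $Y_2,\dots,Y_m$ do not change the flow $\phi^u$. Each step below applies Lemma 3.8 to countably many maps.

*Step 1: property (G1).* If (G1) fails, the Hautus test gives $q$, a real $\lambda$, and a vector $v\in\mathbb R^n$ with one coordinate equal to $1$, such that

$$\nabla V^u(q)=0,\qquad(\nabla^2V^u(q)-\lambda M(q))v=0,\qquad\nabla Y_2(q)v=0 .$$

These are $2n+1$ equations in $2n$ unknowns. Their derivative is onto, because $\nabla Y_1(q)$, $\nabla^2Y_1(q)$ and $\nabla Y_2(q)$ can be varied independently. By Lemma 3.8, they have no solution for almost every $Y$.

*Step 2: property (G2).* Consider a solution that violates (G2). If $p(s)=0$, then $q(s+t)=q(s-t)$ for all $t$. Two zeros of $p$ would make the solution periodic, so there is at most one.

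Put $N=2n+1$. After a time shift, there are times $0=t_0<t_1<\dots<t_N$, with $p\ne0$ on $[0,t_N]$, at which $Y(q(t_i))$ has the same value. They can be chosen so that the points $q(t_i)$ are either all distinct or all equal. The unknowns $(x(0),t_1,\dots,t_N)$ number $2N-1$.

If the points are distinct, use the $2N$ equations $Y_j(q(t_i))=Y_j(q(0))$, for $j=2,3$ and $i=1,\dots,N$. Their derivative with respect to $(Y_2,Y_3)$ is onto.

If the points are equal, use the $nN\ge2N$ equations $q(t_i)=q(0)$. Apply Lemma 3.9 on $[0,t_N]$ to the pair $t_{i-1},t_i$. Since $p(t_i)\ne0$, the space $\ker\nabla H^u(x(t_i))$ projects onto all configuration directions. So there are variations of $Y_1$ that fix $q(t_0),\dots,q(t_{i-1})$ and move $q(t_i)$ arbitrarily. The derivative is block triangular and onto.

Lemma 3.8 excludes both cases.

*Step 3: an algebraic count.* Put $\kappa=m-2$. Let $\mathcal V$ be the set of all families of vectors $\gamma_j,\bar\eta_j\in\mathbb R^{n-1}$, $j=1,\dots,\kappa$, with

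$$\gamma_i'\bar\eta_j=\gamma_j'\bar\eta_i\quad\text{for all }i,j. \tag{3.3}$$

We claim that $\mathcal V$ is a finite union of submanifolds of codimension at least $3$.

The families $(\bar\eta_j)$ of rank $r\le\min(\kappa,n-1)$ form a manifold of codimension $(n-1-r)(\kappa-r)$. For such a family, (3.3) imposes $\binom r2+r(\kappa-r)$ independent linear conditions on $(\gamma_j)$. To see this, change the basis of $\mathbb R^\kappa$ so that $\bar\eta_j=0$ for $j>r$. The part of $\mathcal V$ with rank $r$ is thus a manifold of codimension

$$(n-1)(\kappa-r)+\tbinom r2 .$$

If $n\ge3$ and $\kappa\ge3$, this is at least $4$ for $r\le1$ and at least $3$ for $r\ge2$. If $n=2$ and $\kappa\ge4$, then $r\le1$ and it is at least $3$. By (H3), the claim follows.

*Step 4: variations of the closing equation.* Consider a point $x=(q,p)$ of a nonconstant periodic solution. Let $L(g)$ be the first variation of $F$ when $g$ is added to the potential. Then

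$$F_ua=-L(a'Y). \tag{3.4}$$

We claim that $L$ maps the functions vanishing near $q$ onto $\mathbb R^l$.

For Type I, apply Lemma 3.9 on $[0,T]$ with $t_0=0$ and $t_1=T$. Deleting $p_\nu$ maps $\ker\nabla H^u(x)$ onto $\mathbb R^{2n-1}$, because $\partial H^u/\partial p_\nu=\dot q_\nu\neq0$.

For Types II and III, the interval between consecutive zeros of $p$ is no longer than the least period, so Lemma 3.9 applies on it. Take $t_0=0$ and $t_1=t_+$, and in Type II also $t_1=t_-$. At a zero of $p$, the kernel of $\nabla H^u$ contains all momentum directions. In Type II, the variations used on one side of $t=0$ do not affect the other side. This proves the claim.

*Step 5: property (G3), Types I and II.* Suppose that (3.1) and (3.2) hold, and fix $\nu$ with $\dot q_\nu\neq0$. The span of $e_2,\dots,e_m$ contains a subspace of dimension $\kappa$ orthogonal to $\nabla Y(q)\dot q$. After permuting $e_2,\dots,e_m$, this subspace has a basis

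$$a_j=e_{j+1}+\lambda_je_m,\qquad j=1,\dots,\kappa .$$

Sliding $x$ along the orbit gives the variation $\zeta^0=(\dot x,0)$ in Type I and $\zeta^0=(\dot x,-1,-1)$ in Type II. It satisfies $F_z\zeta^0=0$ and $\nabla H^u(x)\dot x=0$. Add a multiple of $\zeta^0$ to $\zeta(a_j)$ to obtain a vector $\zeta_j$ whose $q_\nu$ component is zero. This preserves (3.1). It also preserves (3.2) for the pairs $a_i,a_j$, because $a_i'\nabla Y(q)\dot q=0$.

The equation $\nabla H^u(x)\xi_j=0$ determines the $p_\nu$ component of $\zeta_j$. So $\zeta_j$ is a smooth function of $z$, $Y_1$ and its remaining components $\theta_j\in\mathbb R^l$. Let $\bar\eta_j$ and $\gamma_j$ be the vectors $\eta_j$ and $\nabla Y(q)'a_j$ with the $\nu$-th entry deleted. Then $a_i'\nabla Y(q)\eta_j=\gamma_i'\bar\eta_j$, and $\bar\eta_j$ is part of $\theta_j$.

Now regard $y=(z,(\lambda_j),(\theta_j))$ as a free variable, of dimension $l+2+\kappa+\kappa l$. Define $G(y,Y)$ by the four blocks

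$$G_1=F,\qquad G_2=(\bar\eta_j)_j,\qquad G_3=\big(\gamma_j,\ a_j'\nabla Y(q)\dot q\big)_j,\qquad G_4=(F_z\zeta_j+F_ua_j)_j .$$

At the point under consideration, $G_1=0$, $G_4=0$, the $\kappa$ numbers $a_j'\nabla Y(q)\dot q$ vanish, and $(\gamma_j,\bar\eta_j)_j\in\mathcal V$. These conditions define a set $\mathcal N$ of codimension at least $l+\kappa l+\kappa+3>\dim y$.

The derivative of $G$ at this point is onto, for the following reasons.

* Variations of $Y_1$ move $G_1$ arbitrarily, by Step 4.
* Variations of the $\theta_j$ fix $G_1$ and move $G_2$ arbitrarily.
* Variations of $Y_2,\dots,Y_{m-1}$ fix $G_1$ and $G_2$, and they change the functions $a_j'Y$ arbitrarily and independently. Since $\dot q_\nu\ne0$, they move $G_3$ arbitrarily.
* Those variations of $Y_2,\dots,Y_{m-1}$ that vanish near $q$ also fix $G_3$. They move $G_4$ arbitrarily, by (3.4) and Step 4.

By Lemma 3.8, no such point exists for almost every $Y$.

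*Step 6: property (G3), Type III.* Suppose again that (3.1) and (3.2) hold. Take $a_j=e_{j+1}$ and $\zeta_j=\zeta(a_j)$, and fix $\nu$ with $\partial V^u/\partial q_\nu\ne0$. The second equation in (3.1) reads $\nabla V^u(q)\eta_j=0$. It gives $\eta_j=P\bar\eta_j$, where $\bar\eta_j$ omits the $\nu$-th entry and $P$ is an $n\times(n-1)$ matrix of full rank that depends smoothly on $q$ and $Y_1$. So $\zeta_j$ is again determined by a vector $\theta_j\in\mathbb R^l$ that includes $\bar\eta_j$.

Put $\gamma_j=P'\nabla Y_{j+1}(q)'$, $y=(z,(\theta_j))$ and $G_3=(\gamma_j)_j$, and keep the other blocks of $G$. The derivative is onto for the same four reasons. The codimension of $\mathcal N$ is at least $l+\kappa l+3$, while $\dim y=l+1+\kappa l$. Lemma 3.8 completes the proof. ◁

# 4. Examples and Applications

The first two examples show the limits of the theorems. The third applies Theorem 3.2 to an unstable equilibrium.

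**Example 4.1:** Consider $n$ uncoupled and fully actuated Duffing oscillators:

$$\ddot q_j+q_j^3=u_j,\qquad j=1,\dots,n. \tag{4.1}$$

The linearization at the origin is controllable, so the origin is locally stabilizable for small $h$. We show that no feedback, bounded or not, stabilizes it globally for any $h>0$.

For $(p_1,v)\ne(0,0)$, the solution of $\ddot q_1+q_1^3=v$ that starts at $(0,p_1)$ is periodic and not constant. Its least period $T(p_1,v)$ is continuous and satisfies $T(\lambda^2p_1,\lambda^3v)=T(p_1,v)/\lambda$ for $\lambda>0$. Hence $T(p_1,v)\le C_0|p_1|^{-1/2}$ for all $v$, with some constant $C_0$.

Choose $p_1$ so that this bound is at most $h/2$. Let every sampling interval be a multiple of the current period with length in $[h/2,h]$. Then the first oscillator is in the state $(0,p_1)$ at every sampling instant.

Now let $n\ge5$. System (4.1) satisfies (H1-3) with $Y^0(q)=q$. By Theorem 3.2 and Remark 3.3(a), almost every perturbation (2.1) of the actuators, however small, makes the origin robustly globally stabilizable with positive sampling rate. Moreover, for every $h>0$ and $\delta>0$, Theorem 3.1(a) gives a feedback that drives the perturbed system into $\{H<\delta\}$, where $u=0$ keeps it. Thus "almost every $Y$" cannot be replaced by "every $Y$". ◁

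**Example 4.2:** Let $n=1$, let $m$ be arbitrary, and consider

$$\ddot q+q^3=\nabla Y(q)'u$$

with $\nabla Y$ bounded. This boundedness is preserved by all perturbations (2.1).

Take the initial state $(0,\lambda^2)$ and a constant $u\in U$, and write $q(t)=\lambda\tilde q(\lambda t)$. Then $\ddot{\tilde q}+\tilde q^3=O(\lambda^{-3})$ uniformly in $u$, with initial state $(0,1)$. For large $\lambda$, the solution $q$ therefore crosses zero upwards again after a time $O(1/\lambda)$. Conservation of $H^u$ shows that it has then returned to $(0,\lambda^2)$. A schedule chosen as in Example 4.1 defeats every feedback with values in $U$. Hence both theorems fail for $n=1$, however many actuators are used. ◁

**Example 4.3:** Consider a frictionless planar pendulum with $n\ge3$ massless links and a point mass at the end of each link. Here $Q=\mathbb T^n$, so (H1) and (H2) hold, after adding a constant to $V$, and $Z$ is compact. The Coriolis forces are quadratic in the velocities, and the motion becomes arbitrarily fast at high energy.

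Near the upright position, use the horizontal displacements of the masses as coordinates. At that position the inertia matrix is diagonal, and $\nabla^2V$ is tridiagonal with nonzero off-diagonal entries. So $M^{-1}\nabla^2V$ has simple eigenvalues.

Remark 3.3(a) and Theorem 3.2 now apply. For almost every choice of five actuator potentials and for any input bound, there are $h>0$ and a static feedback that swing the pendulum up and balance it. This holds from every initial state and under every schedule (1.2), whatever the number $n\ge3$ of links.

The potentials must be single-valued on $\mathbb T^n$. A motor that exerts a position-independent torque on a freely rotating joint is therefore not covered. ◁

# Appendix

**Proof of Lemma 3.7:** The argument adapts the usual proof of Sard's theorem [12]. By Fubini's theorem, applied to each coordinate direction, we may assume that $m=1$. Call $(z,s)$ *bad* if $\Psi(z,w(s))=0$ and $\Psi_w\dot w(s)\notin\operatorname{Im}\Psi_z$. We show by induction on $N$ that the values of $s$ in bad pairs form a null set.

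Call a bad pair *flat* if the $z$-derivatives of $\Psi$ of all orders vanish at $(z,w(s))$. When $N=0$, every bad pair is flat.

At a flat pair, $\Psi_w\dot w(s)\ne0$. So there is a positive integer $j$ such that

$$|\Psi(z,w(\bar s))|\ge|\bar s-s|/j\qquad\text{for all }\bar s\in\Gamma\text{ with }|\bar s-s|\le1/j. \tag{A1}$$

Divide the flat pairs into countably many classes. Within a class, $j$ is fixed, $s$ lies in a fixed interval of length $1/j$, and $(z,w(s))$ lies in a fixed compact box inside the domain of $\Psi$. For two pairs $(z,s)$ and $(\bar z,\bar s)$ of one class, (A1) and Taylor's formula at $(\bar z,w(\bar s))$ give

$$|\bar s-s|\le j\,|\Psi(z,w(\bar s))|\le C_1|z-\bar z|^{N+1},$$

where $C_1$ depends only on the class. Cover the range of $z$ by $O(\delta^{-N})$ cubes of diameter $\delta$. The values of $s$ in the class are then covered by intervals of total length $O(\delta)$, so they form a null set.

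At a bad pair that is not flat, take a nonvanishing $z$-derivative of least order. It shows that some scalar function $g$, which is a component of $\Psi$ or of one of its $z$-derivatives, satisfies $g=0$ and $g_z\ne0$ at $(z,w(s))$. There are countably many such functions. Each set $\{g=0,\ g_z\neq0\}$ is covered by countably many smooth graphs $z=\chi(\tilde z,w)$, with $\tilde z\in\mathbb R^{N-1}$.

On such a graph put $\tilde\Psi(\tilde z,w)=\Psi(\chi(\tilde z,w),w)$. Then $\operatorname{Im}\tilde\Psi_{\tilde z}\subseteq\operatorname{Im}\Psi_z$, while

$$\tilde\Psi_w\dot w=\Psi_w\dot w+\Psi_z\chi_w\dot w\notin\operatorname{Im}\Psi_z .$$

So $(\tilde z,s)$ is bad for $\tilde\Psi$, and the induction hypothesis applies. ◁

**Proof of Lemma 3.8:** Suppose that the derivative of $G$ is onto at $(y,Y)$. The $\varphi_j$ have dense span, so the derivative with respect to $(y,c_1,\dots,c_J)$ is onto for some $J$.

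Fix $J$ and all $c_j$ with $j>J$. The points $(y,c_1,\dots,c_J)$ at which this derivative is onto and $G\in\mathcal N$ lie in a finite union of $C^1$ manifolds of dimension less than $mJ$. Their projection to $(c_1,\dots,c_J)$ has Lebesgue measure zero. Integrate over the remaining coefficients and take the union over $J$. ◁

**Proof of Lemma 3.9:** Suppose that $q(s)=q(t)$, with $s\in(\alpha,\beta)$, $t\in[\alpha,\beta]$ and $s\neq t$. By conservation of energy, the two velocities have the same nonzero length in the metric $M$. They are not equal, since the solution would then have a period shorter than $\beta-\alpha$. They are not opposite, since reversibility would then give $p((s+t)/2)=0$. So they are linearly independent, and the coincidence $(s,t)$ is isolated.

There are no coincidences near the diagonal at interior times, because $\dot q\neq0$ there. Hence only finitely many coincidences have $s$ in a given compact subinterval of $(\alpha,\beta)$. Choose a time $s_0$, strictly between $t_0$ and $t_1$, that occurs in no coincidence. Near $q(s_0)$ take coordinates $(y_1,\dots,y_n)$ in which the arc is $q(t)=(t,0,\dots,0)$. Let $O$ be a coordinate box around $q(s_0)$ so small that, during $[\alpha,\beta]$, it is visited only along this arc and only strictly between $t_0$ and $t_1$. This proves (i).

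Let $g$ have compact support in $O$. The first variation $\delta x$ solves the linearized Hamiltonian system with forcing $(0,-\nabla g(q(t))')$ and $\delta x(t_0)=0$. For a solution $\psi=(\psi^q,\psi^p)$ of the unforced linearized system, the symplectic product satisfies

$$\psi^q(t_1)'\delta p(t_1)-\psi^p(t_1)'\delta q(t_1)=-\int_{t_0}^{t_1}\nabla g(q(t))\,\psi^q(t)\,dt. \tag{A2}$$

For $\psi=\dot x$, the integral equals $g(q(t_1))-g(q(t_0))=0$.

Conversely, suppose that (A2) vanishes for all $g$. First take $g=b(y_1)y_j$ near the arc, with $j\ge2$ and $b$ an arbitrary test function. This gives $\psi^q=\mu(t)\dot q$ on the arc. Next take $g=b(y_1)$ near the arc. This shows that $\mu$ is constant. So $\psi-\mu\dot x$ solves the linearized system and has zero configuration part on an interval. Since $M$ is invertible, its momentum part vanishes there too, and $\psi=\mu\dot x$.

The space of all variations $\delta x(t_1)$ is therefore the symplectic complement of $\dot x(t_1)$, which is $\ker\nabla H^u(x(t_1))$. This proves (ii). ◁
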